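# How Many Variables Need Variance? Tight Bounds for Allocating Variance over Many Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of Paes Leme, Stein, Teng and Worah of maximizing $\mathbb E\sum_{j=1}^m\max_{i\in S_j}X_i$ over Gaussians of total variance one. Their approximation scheme enumerates the $\tilde O(\epsilon^{-2})$ variables that receive variance. We determine, up to constant factors, how far this number can be reduced.

- If the optimum is $\Omega(m)$, then $\Theta(\epsilon^{-2})$ variables are necessary and sufficient in the worst case. If the sets are large, the answer is $\Theta(\epsilon^{-2}/\log\frac1\epsilon)$.
- With zero means, the answer is $\Theta(1/\epsilon)$ if the sets are large on average. It is $\Theta(\log\frac1\epsilon)$ if every set is large and the variables are independent.
- Unless FPT = W[1], no scheme runs in time $f(\epsilon)\cdot\mathrm{poly}(n,m)$, even with zero means and sets that each contain 99% of the variables.

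The upper bounds rest on a concentration theorem that holds for every optimal allocation of every instance.

## 1 Introduction

A designer who trades the accuracy of one prediction against another is dividing a budget of variance. Paes Leme, Stein, Teng and Worah [PSTW] model this as the maximization of a sum of expected Gaussian maxima. They prove that variables of standard deviation at most $t$ contribute $O(t\sqrt{\log(1/t)})$ to each set. Hence $O(\epsilon^{-2}\log\frac1\epsilon)$ variables suffice for error $\epsilon$, and enumerating them gives a PTAS for one set. Their Appendix B notes that the scheme also applies to many large sets.

The number of variables needed measures how concentrated good allocations are, and it is the exponent of the running time. We find its exact order. It depends sharply on the means and on what is meant by "large".

Subsection 1.1 defines the problems, and Subsections 1.2 and 1.3 state the results. Subsections 1.4 and 1.5 discuss an application and earlier work. Section 2 outlines the arguments and proves the main structural lemma, Lemma 2.2. The other proofs are in the appendix.

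### 1.1 Problem formulation

An instance consists of means $\mu_1,\dots,\mu_n$ and sets $S_1,\dots,S_m\subseteq[n]$. Sets may repeat. We assume $|S_j|\ge2$, since a singleton contributes a constant. The input length is $N$.

An *allocation* is a centered Gaussian vector $W$ whose variances satisfy $\sum_i\sigma_i^2\le1$. Its *support* is $\{i:\sigma_i>0\}$.

*Independent model* (GraphVarAlloc in [PSTW]): the coordinates of $W$ are independent.

*Correlated model* (CorrGraphVarAlloc): any covariance is allowed.

Let $X=\mu+W$, and let $S$ be a uniformly random one of the sets, independent of $W$. Put
$$F(W)=\mathbb E\max_{i\in S}X_i,\qquad V=\max_WF(W)=\mathrm{OPT}/m,\qquad \gamma=V-F(0).$$
Thus $\gamma$ is the gain per set from having variance. Adding independent centered noise never lowers $F$, so leftover budget can be given to any one variable. An *optimal allocation* is a maximizer with $\sum_i\sigma_i^2=1$.

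Under any coupling,
$$|F(W)-F(W')|\le\mathbb E\|W-W'\|_2,\tag{1}$$
so $\gamma\le1$. If $\mu=0$, then $F\ge0$ and $F(\alpha W)=\alpha F(W)$ for $\alpha\ge0$.

Fix $p\in(0,1)$. Following the terminology of [AKK], an instance is *dense* if $\sum_j|S_j|\ge pmn$. It is *everywhere dense* if $|S_j|\ge pn$ for all $j$. Throughout, $Z$ is a standard normal and $c,C$ are positive constants that may change from line to line.

### 1.2 Algorithmic results

Our main result is unconditional.

**Theorem 1.1.** *For each class below, consider the least $s$ such that every instance in the class has an allocation with support size at most $s$ and value at least $(1-\epsilon)V$. As $\epsilon\to0$, this number is $\Theta(\Lambda(\epsilon))$, with constants depending only on $p$.*

| Row | Means | Instances | Model | $\Lambda(\epsilon)$ |
|---|---|---|---|---|
| 1 | $\mu\ge0$ | $\mathrm{OPT}\ge pm$ | either | $\epsilon^{-2}$ |
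| 2 | $\mu\ge0$ | dense, or everywhere dense | either | $\epsilon^{-2}/\log(1/\epsilon)$ |
| 3 | $\mu=0$ | dense | either | $\epsilon^{-1}$ |
| 4 | $\mu=0$ | everywhere dense | independent | $\log(1/\epsilon)$ |

With general means, then, the bound of [PSTW] can be improved by logarithmic factors only. With zero means it can be improved quadratically or exponentially. We do not determine Row 4 in the correlated model.

**Theorem 1.2.** *Each class has a $(1-\epsilon)$-approximation algorithm with running time $f(\epsilon)N^{O(\Lambda(\epsilon))}$.*

The next two theorems apply to all algorithms, whether or not their output is sparse.

**Theorem 1.3.** *Unless FPT = W[1], for no $p<1$ and no computable $f$ does Row 4 have a $(1-\epsilon)$-approximation algorithm with running time $f(\epsilon)N^{O(1)}$.*

A *label cover* instance consists of a regular loopless multigraph on $k$ vertices, a label set $\mathcal L$, and maps $\phi_{e,u},\phi_{e,u'}:\mathcal L\to\Gamma$ for each edge $e=(u,u')$. A labeling satisfies $e$ if the images of its two labels agree. The *value* is the largest fraction of edges that a labeling satisfies. Enumeration computes it in time $N^{O(k)}$.

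**Theorem 1.4.** *There is an absolute $\delta>0$ with the following property. For any row, a $(1-\epsilon)$-approximation algorithm with running time $f(\epsilon)N^{o(\Lambda(\epsilon))}$ yields a randomized algorithm that distinguishes label cover value $1$ from value below $\delta$ in time $f'(k)N^{o(k)}$.*

### 1.3 Properties of optimal solutions

Sort an optimal allocation so that $\sigma_1\ge\sigma_2\ge\cdots$, and let $v_s=\sum_{i>s}\sigma_i^2$. The constants in this subsection are absolute.

**Theorem 1.5.** *In either model, for arbitrary means and sets, every optimal allocation has $v_s\le C/(\gamma^2s)$ for all $s\ge1$. Setting $W_i=0$ for all $i>s$ lowers $F$ by at most*
$$C\min\{1/\sqrt s,\ 1/(\gamma s)\}.$$

**Theorem 1.6.** *In the independent model, let $\mu=0$ and $|S_j|\ge pn$ for all $j$. Every optimal allocation satisfies*
$$cp\,4^{-s}\le v_s\le e^{1-cps}\qquad(0\le s\le pn/4).$$

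For large $n$, therefore, 99% of the variance lies on $O(1/p)$ variables, although more than $pn/4$ variables receive some. This is a worst-case counterpart of the concentration on Erdős–Rényi instances in [PSTW, Theorem 1.6].

### 1.4 Motivating application

In the auction interpretation of [PSTW], a variable is a bidder's score and a set lists the participants in one auction. Theorem 1.1 counts the bidders whose variance must be tuned. For independent scores with zero means, logarithmically many suffice when every auction is crowded. A small constant fraction of thin auctions can raise the number to order $1/\epsilon$.

### 1.5 Related work

The closest work is [PSTW]. It gives no lower bound on support size or running time in terms of $\epsilon$, and we know of none elsewhere. Its chaining lemma holds for all allocations, while our Lemma 2.2 uses optimality to obtain a stronger conclusion. Subset selection for expected maxima [MNPR] and sparsification of Gaussian processes [Nad] concern variables whose laws are given.

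The first-order condition in Lemma 2.1(a), and the idea of reassigning the events on which variables win, are familiar from Khot and Naor's analysis of Gaussian partitions [KN]. The set system in Appendix B.1 is the covering gadget of Lund and Yannakakis [LY] and Feige [Fei].

Manurangsi [Man, Theorem 9] rules out the label cover algorithm of Theorem 1.4 under Gap-ETH. In view of the reported refutation of ETH (see [B+, Mol]), we do not assume that hypothesis. Theorem 1.4 is a reduction only.

## 2 Overview of technical results and proofs

### 2.1 Small variances in an optimal allocation

Fix an optimal allocation $W$. Let the *winner* $I\in S$ maximize $X_i$, with ties broken by index, and put
$$M=X_I,\qquad q_i=\Pr[I=i],\qquad R=\mathbb EW_I.$$
Since $\mathbb E\mu_I\le F(0)$, we have $\gamma\le R\le1$. If $\mu=0$, then $R=V$.

Any rule for selecting a member of $S$ gives a lower bound on the value of any allocation. This yields two optimality conditions. The second says that no variable loses narrowly very often, since it would then profit from more variance.

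**Lemma 2.1.** *In either model, for every $i$ and $y>0$:*

*(a) $\mathbb E[W_i\mathbf 1_{I=i}]=R\sigma_i^2$.*

*(b) $\Pr[i\in S,\ I\ne i,\ X_i\ge M-y]\le Cy(R+y)$. If $\mu=0$, this probability is at most $2\pi Ry$.*

*Proof.* (a) Let $Z_i=W_i/\sigma_i$, with $Z_i=0$ if $\sigma_i=0$, and let $z_i=\mathbb E[Z_i\mathbf 1_{I=i}]$. For each unit vector $u$, the vector $(u_iZ_i)_i$ is an allocation. So $V\ge\mathbb E\mu_I+\langle z,u\rangle$, with equality at $u=\sigma$. Hence $R=\langle z,\sigma\rangle=\|z\|_2$ and $z=R\sigma$.

(b) Call the event $E$, and suppose $\xi=\Pr[E]>0$. Take a fresh standard normal $Z'$. Let $I'=i$ on $E\cap\{Z'>0\}$, and $I'=I$ elsewhere. Put $R'=\mathbb EW_{I'}$. Then
$$\mathbb E\mu_{I'}+R'\ge V-\xi y/2,\qquad \mathbb E[Z'\mathbf 1_{I'=i}]=\xi/\sqrt{2\pi}.$$
If $\alpha^2+\beta^2=1$, then $\alpha W+\beta Z'\mathbf e_i$ is an allocation in the same model. Selecting $I'$ and optimizing over $\alpha,\beta$ gives
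$$V\ge\mathbb E\mu_{I'}+\sqrt{R'^2+\xi^2/(2\pi)}.\tag{2}$$
The square root is therefore at most $R'+\xi y/2$. Squaring gives $\xi/(2\pi)\le R'y+y^2/4$. By Cauchy–Schwarz, $R'-R\le\mathbb E[\|W\|_2\mathbf 1_E]\le\sqrt\xi$. The first bound now follows from $y\sqrt\xi\le\xi/(4\pi)+\pi y^2$.

If $\mu=0$, then (2) gives $|R'|\le R$ and $\xi^2/(2\pi)\le(R-R')(R+R')\le\xi yR$. ∎

Suppose we set the coordinates in a set $A$ to zero and still select $I$. By part (a),
$$\text{the value drops by at most }R\sum_{i\in A}\sigma_i^2.\tag{3}$$
Our main lemma bounds this quantity.

**Lemma 2.2.** *There is an absolute constant $C$ such that, in either model and for every $t>0$,*
$$R\sum_{i:\sigma_i\le t}\sigma_i^2\le Ct.$$

The logarithm in the chaining bound of [PSTW] comes from small variables that win by exceeding their means by many standard deviations. Such variables would lose narrowly far more often than they win, which Lemma 2.1(b) prevents.

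*Proof.* Let $A=\{i:0<\sigma_i\le t\}$ and $v=\sum_{i\in A}\sigma_i^2$. We may assume $t<R$. Fix a constant $x_0\ge3$, to be chosen later. By Lemma 2.1(a),
$$Rv=\mathbb E[W_I\mathbf 1_{I\in A}]\le x_0t+\sum_{x\in\{x_0,2x_0,4x_0,\dots\}}2xt\,\Pr[I\in A,\ xt<W_I\le2xt].\tag{4}$$

Fix $x$ and write $a=xt$. Call $i\in A\cap S_j$ *live in $S_j$* if
$$\Pr\Big[\max_{l\in S_j}X_l\le\mu_i+2a\Big]>x^{-2}.$$
For fixed $j$ these events are nested as $i$ varies. The event for $i$ occurs whenever $i$ wins $S_j$ with $W_i\le2a$. So winners that are not live contribute at most $x^{-2}$ to the probability in (4).

Let $\lambda_i$ be the fraction of sets in which $i$ is live. We have $\Pr[W_i<-a]\le e^{-x^2/2}\le x^{-2}/2$. In each such set, therefore, $X_i$ is within $3a$ of the maximum with probability at least $x^{-2}/2$. Lemma 2.1(b) and $t<R$ give
$$\lambda_i\le2x^2\big(q_i+Ca(R+a)\big)\le2x^2q_i+Cx^4Rt.$$
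Since $x^2\ge2$ and $\sigma_i\le t$, we also have
$$\Pr[W_i>a]\le e^{-x^2t^2/(2\sigma_i^2)}\le(\sigma_i^2/t^2)\,e^{-x^2/2}.$$
The probability in (4) is thus at most
$$x^{-2}+\sum_{i\in A}\lambda_i\Pr[W_i>a]\le x^{-2}+2x^2e^{-x^2/2}+Cx^4e^{-x^2/2}\,Rv/t.$$
Substituting, we obtain
$$Rv\le(x_0+C)t+CRv\sum_xx^5e^{-x^2/2},$$
with $C$ independent of $x_0$. Choose $x_0$ so that the last term is at most $Rv/2$. ∎

### 2.2 Zero means and large sets

When every set is large, $O(1/p)$ fresh variables can take over a constant fraction of the events on which small variables win. This forces geometric decay. Sort the allocation, and put $\ell_s=\sum_{i>s}\sigma_i$.

**Lemma 2.3.** *Under the hypotheses of Theorem 1.6, for every $i$ and every $0\le s\le pn/4$:*

*(a) $R\sigma_i\le10\Pr[I=i,\ M\le4\sigma_i]$.*

*(b) $R^2v_s\ge p\Pr[I>s]^2/(16\pi)$.*

*(c) $v_s\ge c_0p\,\ell_s^2$ and $\sigma_{s+1}\ge c_0p\,\ell_s$, where $c_0=1/(1600\pi)$.*

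### 2.3 Lower bounds

For Rows 1–3 we hide a zero-mean instance inside an instance of the class. Hiding disjoint pairs gives the support bounds. Hiding a covering instance gives Theorem 1.4.

**Lemma 2.4.** *Fix one of Rows 1–3, a model, and $\epsilon<1/2$. From any zero-mean instance with optimum $V$, one can build in polynomial time an instance of that row with the following property. Restrict any $(1-\epsilon)$-optimal allocation to the original variables, and rescale it to unit budget unless it is zero. The result has value at least $V-C/\sqrt{\Lambda(\epsilon)}$ in the original instance, where $C$ depends only on $p$.*

Row 4 needs another construction. We take complements of small sets, so that the objective is penalized when two variables of large variance are removed together. Geometric decay lets us detect one such pair.

**Lemma 2.5.** *Let $T$ be a uniformly random member of a list of subsets of $[n]$, each of size at most $n/2$. Suppose $\Pr[i\in T]=1/K$ for all $i$, where $K\le n/8$ is an integer. Consider the independent zero-mean instance with sets $[n]\setminus T$. There are absolute constants $c,C$ and a number $G_K$, computable from $K$ to any precision, such that:*

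*(a) If some set $P$ of $K$ indices always has $|T\cap P|=1$, then $V\ge G_K$.*

*(b) Suppose that among any $r$ indices, some two lie in $T$ together with probability at least $w$. If $K-r\ge C\log(2/w)$, then $V\le G_K-cw4^{-K}$.*

## A More Details on Support Size

### A.1 Concentration

*Proof of Theorem 1.5.* By Lemma 2.2, at most $2C/(2^hRt)$ indices have $2^ht<\sigma_i\le2^{h+1}t$. Summing over $h\ge0$, at most $4C/(Rt)$ indices have $\sigma_i>t$. The budget also bounds this number by $t^{-2}$.

Take $t=\min\{s^{-1/2},4C/(Rs)\}$. Then $\sigma_i\le t$ for all $i>s$, so $Rv_s\le Ct$. Both claims follow from $R\ge\gamma$ and (3). ∎

*Proof of Lemma 2.3.* (a) Assume $\sigma_i>0$. For $y>0$ let
$$g(y)=\Pr\Big[i\in S,\ \max_{l\in S\setminus\{i\}}W_l\le y\Big].$$
This event is independent of $W_i$. If it occurs and $W_i\ge0$, then $i$ either wins or loses by at most $y$. Lemma 2.1(b) gives $g(y)\le2q_i+4\pi Ry$.

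Put $h=\Pr[I=i,\ Z_i\le4]$ and $\tau=\mathbb E[Z_i\mathbf 1_{I=i,\,Z_i>4}]$. Then $z_i\le4h+\tau$ and $q_i\le h+\tau$. By independence and $z_i=R\sigma_i$,
$$\tau\le\mathbb E[Z\,g(\sigma_iZ)\mathbf 1_{Z>4}]\le2q_i\,\mathbb E[Z\mathbf 1_{Z>4}]+4\pi z_i\,\mathbb E[Z^2\mathbf 1_{Z>4}].$$
The last two expectations are below $10^{-3}$, so $\tau\le(q_i+z_i)/4$. Hence $q_i+z_i\le5h+(q_i+z_i)/2$, and $z_i\le10h$.

(b) Call the indices above $s$ the *tail*. Every set has at least $\frac34|S_j|$ tail members, and hence at least two. Draw $\lceil1/p\rceil$ independent uniform indices and keep those in the tail. They meet each set with probability at least $1-e^{-3/4}>1/2$. So some subset $B$ of the tail satisfies
$$1\le|B|\le2/p,\qquad\Pr[I>s,\ S\cap B\ne\emptyset]\ge\Pr[I>s]/2.$$

For a nonnegative unit vector $(u_1,\dots,u_s,\beta)$, form a new allocation. Use $u_iZ_i$ for $i\le s$, fresh independent normals of variance $\beta^2/|B|$ on $B$, and zero elsewhere. Select $I$ if $I\le s$, and otherwise select the best tail member of $S$.

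Given $S$ and $W$, the best tail member has nonnegative expectation. If $S$ meets $B$, this expectation is at least $\beta/\sqrt{2\pi|B|}$, because $\mathbb E\max(Y,Y')\ge\mathbb E\max(Y,0)$ for independent centered $Y,Y'$. Thus
$$R=V\ge\sum_{i\le s}u_iR\sigma_i+\beta\,\frac{\Pr[I>s]}{2\sqrt{2\pi|B|}}.$$
Optimizing the unit vector gives $R^2\ge R^2(1-v_s)+p\Pr[I>s]^2/(16\pi)$.

(c) Part (a) gives $\Pr[I>s]\ge R\ell_s/10$. Combine this with (b) and $v_s\le\sigma_{s+1}\ell_s$. ∎

*Proof of Theorem 1.6.* Lemma 2.3(c) gives $\ell_0^2\le1/(c_0p)$ and $\ell_{s+1}\le(1-c_0p)\ell_s$. For $s\ge1$ it follows that
$$v_s\le\sigma_{s+1}\ell_s\le\frac{\ell_0\ell_s}{s}\le\frac{e^{-c_0ps}}{c_0ps}.$$
Together with $v_s\le1$, this gives $v_s\le e^{1-c_0ps}$.

For the lower bound, suppose inductively that $\sigma_1,\dots,\sigma_s>0$. With probability at least $2^{-s-1}$, all of $W_1,\dots,W_s$ are negative and the first tail member of $S$ is nonnegative. In that case $I>s$. Lemma 2.3(b) and $R\le1$ give $v_s\ge p4^{-s}/(64\pi)$. In particular $\sigma_{s+1}>0$, which continues the induction. ∎

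### A.2 Upper bounds in Theorem 1.1

By Theorem 1.5, it suffices to use a support of size
$$1+C\min\Big\{\frac1{\epsilon^2V^2},\ \frac1{\epsilon V\gamma}\Big\}.\tag{5}$$
This proves Row 1.

Now take a dense instance with $\mu\ge0$, and let constants depend on $p$. Put $b_j=\max_{i\in S_j}\mu_i$, and let $b=F(0)$ be the average of the $b_j$. At most $pm/2$ sets have $b_j>2b/p$. The other sets have total size at least $pmn/2$, so some index $i$ lies in at least $pm/2$ of them.

Give $i$ the whole budget. A set $S_j\ni i$ gains $\mathbb E(Z-d)_+$, where $d=|\mu_i-\max_{l\in S_j\setminus\{i\}}\mu_l|\le b_j$. Other sets are unaffected. Since $\mathbb E(Z-d)_+\ge\Pr[d+1\le Z\le d+2]\ge ce^{-d^2}$, we obtain
$$\gamma\ge ce^{-4b^2/p^2},\qquad\text{and hence}\qquad V=b+\gamma\ge c.$$

If $\mu=0$, then $\gamma=V\ge c$, and (5) proves Row 3.

For Row 2, if $4b^2/p^2\le\frac12\ln\frac1\epsilon$, then $\gamma\ge c\sqrt\epsilon$ and (5) is $O(\epsilon^{-3/2})$. Otherwise $V^2\ge b^2\ge c\log\frac1\epsilon$, and (5) is $O(\epsilon^{-2}/\log\frac1\epsilon)$.

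For Row 4, take $s=\lceil(1+\ln\frac1\epsilon)/(c_0p)\rceil$. If $s\le pn/4$, then (3) and Theorem 1.6 bound the truncation loss by $Vv_s\le\epsilon V$. Otherwise the instance has only $n<4s/p$ variables. ∎

### A.3 Lower bounds in Theorem 1.1

*Proof of Lemma 2.4.* Primes refer to the new instance, and $W$ is the restriction of an allocation $W'$. Rescaling to unit budget cannot lower $F(W)$.

*Row 1.* Add $1$ to every mean. Then $V'=1+V\in[1,2]$, and the additive error is at most $2\epsilon$.

*Row 2.* Add $b=\lceil\sqrt{8\ln(1/\epsilon)}\rceil$ to every mean. Then put the same $\lceil pn/(1-p)\rceil$ new variables of mean zero into every set. The instance is everywhere dense, and $V'\ge b+V$.

Fix an original member $i_0$ of $S_j$. The maximum over the enlarged set is at most
$$b+\max_{i\in S_j}W_i+(-W_{i_0}-b/2)_++\sum_{l\text{ new}}(W'_l-b/2)_+.$$
For $0<\sigma\le1\le a$ we have $\mathbb E(\sigma Z-a)_+\le\sigma e^{-a^2/(2\sigma^2)}\le\sigma^2e^{-a^2/2}$. Therefore
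$$F'(W')\le b+F(W)+e^{-b^2/8}\le b+F(W)+\epsilon.$$
If $W'$ is $(1-\epsilon)$-optimal, this gives $F(W)\ge V-\epsilon(b+2)$.

*Row 3.* Choose an integer $L$ with $L^2/(L+1)^2\ge p$. Add $Ln$ new zero-mean variables, and $Lm$ copies of the set of all new variables. The instance is dense. Let $a\le L$ be $L$ times the optimum of that one set.

Splitting the budget between optimal allocations of the two parts gives $(L+1)V'\ge\sqrt{a^2+V^2}$. Let $x\in[0,V]$ be the value of the rescaled restriction. Homogeneity and Cauchy–Schwarz give $(L+1)F'(W')\le\sqrt{a^2+x^2}$. If $W'$ is $(1-\epsilon)$-optimal, then
$$(V-x)^2\le V^2-x^2\le2\epsilon(a^2+V^2)\le2\epsilon(L^2+1).\qquad∎$$

*Lower bounds for Rows 1–3.* Take $k$ disjoint pairs with zero means. Giving variance $1/k$ to one member of each pair shows $V\ge1/\sqrt{2\pi k}$.

In either model, a pair of total variance $v$ has expected maximum at most $\sqrt{v/\pi}$. An allocation with support size $s\le k/8$ touches at most $s$ pairs. By Cauchy–Schwarz, its value is at most $\sqrt{s/\pi}/k\le1/\sqrt{8\pi k}$. Its additive error is therefore at least $1/\sqrt{8\pi k}$.

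Choose $k=\Theta(\Lambda(\epsilon))$ so that this exceeds the error in Lemma 2.4. Every $(1-\epsilon)$-optimal allocation of the padded instance then has support size greater than $k/8$. ∎

*Lower bound for Row 4.* Take the single set $[n]$, with $n\ge s+2$. Let $W$ have support size at most $s$ and value $x$. Scale $W$ by $\alpha\ge0$, and give an unused variable standard deviation $\beta$, where $\alpha^2+\beta^2=1$. Another unused variable stays at zero.

All the supported coordinates of $W$ are negative with probability at least $2^{-s}$. So the new value is at least $\alpha x+\beta2^{-s}/\sqrt{2\pi}$, and $V^2\ge x^2+4^{-s}/(2\pi)$. Since $V\le1$, the condition $x\ge(1-\epsilon)V$ forces $4^{-s}\le4\pi\epsilon$. This completes the proof of Theorem 1.1. ∎

## B More Details on Running Time

*Proof of Theorem 1.2.* We run the enumeration of [PSTW] with the support size $s$ of Theorem 1.1. On a fixed support, an allocation has the law of $Ag$, where $g$ is standard normal in $\mathbb R^s$ and $\|A\|_F\le1$. In the independent model $A$ is diagonal.

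By (1), the value is 1-Lipschitz in $A$, so we may search a $c\epsilon$-net whose size depends only on $s$ and $\epsilon$. Each set contributes the Gaussian integral of a 1-Lipschitz function on $\mathbb R^s$. Quadrature evaluates it within $c\epsilon$ in time $f(\epsilon)N^{O(1)}$. These additive errors suffice because $V$ is bounded below in every class, by Appendix A.2. ∎

### B.1 The covering gadget

Given a label cover instance and a constant $d\ge2$, let $\Omega=[k]\times\mathcal L$. Choose a uniform edge $e=(u,u')$ and a $d$-wise independent uniform map $h:\Gamma\to\{0,1\}$. Set
$$T=\{(u,a):h(\phi_{e,u}(a))=0\}\cup\{(u',a):h(\phi_{e,u'}(a))=1\}.$$
For $h$ we use one bit of a random polynomial of degree less than $d$ over a binary field, so the list of outcomes has polynomial size. The gadget has three properties.

**(i)** Each point of $\Omega$ lies in $T$ with probability $1/k$.

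**(ii)** If the value is $1$, the $k$ points $P$ of a satisfying labeling always have $|T\cap P|=1$.

**(iii)** If the value is below $1/(4d^2)$, every $H\subseteq\Omega$ with $|H|\le dk/4$ has $\Pr[T\cap H=\emptyset]\ge2^{-d-2}$.

Properties (i) and (ii) are immediate. For (iii), call an edge *short* if its endpoints carry at most $d$ points of $H$ in total. By regularity and Markov's inequality, at least half the edges are short.

Label each vertex by a random one of its points in $H$, if it has any. A short edge that some pair from $H$ satisfies is then satisfied with probability at least $d^{-2}$. So such edges make up less than a quarter of all edges. On each remaining short edge, $T$ misses $H$ provided $h$ takes at most $d$ consistently prescribed values. This proves (iii).

### B.2 Rows 1–3

*Proof of Theorem 1.4 for Rows 1–3.* Let $\kappa$ be the supremum of $\mathbb E\max_iW_i$ over all dimensions and all allocations in the model. Then $1/\sqrt{2\pi}\le\kappa\le1$. Fix $\theta>0$ with $(12\theta^2)^{1/4}\le1/(4\sqrt{2\pi})$, and put
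$$d=\lceil4/\theta^2\rceil,\qquad\delta=1/(4d^2),\qquad\rho=\exp(-2/\theta^2)\,2^{-2(d+2)/\theta^2}.$$
Next fix $t\ge2$ and an allocation $U$ on $t$ variables with $\mathbb E\max_lU_l\ge\kappa(1-\rho/8)$.

If some outcome $T$ is empty, we reject by (ii). Otherwise we build a zero-mean instance on $[t]\times\Omega$. Its random set is $\bigcup_l\{l\}\times T_l$, where $T_1,\dots,T_t$ are independent copies of $T$. It has polynomial size, because $t$ is a constant.

*Value $1$.* For each $l$ and each $x\in P$, give the variable $(l,x)$ a copy of $U_l/\sqrt k$. Use independent copies in the independent model, and one common $U$ in the correlated model. By (ii), every set contains $t$ variables jointly distributed as $U/\sqrt k$. Hence
$$\sqrt k\,V\ge\kappa(1-\rho/8).$$

*Value below $\delta$.* Multiply an optimal allocation by $\sqrt k$. Call a variable *heavy* if its standard deviation now exceeds $\theta$. Let $H_l$ be the heavy points in copy $l$, so that $\sum_l|H_l|\le k/\theta^2$.

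At most $2/\theta^2$ copies have $|H_l|>k/2$, and (iii) applies to each. In any other copy, $T_l$ misses $H_l$ with probability at least $1-|H_l|/k\ge\exp(-2|H_l|/k)$. So at least a $\rho$ fraction of the sets contain no heavy variable, whatever $t$ is.

Let $v$ be the total variance in a set. By (i), $v$ has average $1$. Every set contributes at most $\kappa\sqrt v\le\kappa(1+v)/2$. A set without heavy variables falls short of $\kappa(1+v)/2$ by at least $\kappa/4$:

- If $v\ge4$, then $(1+v)/2-\sqrt v\ge1/2$.
- If $v<4$, its contribution is at most $(\sum_{i\in S_j}\mathbb EW_i^4)^{1/4}\le(3\theta^2v)^{1/4}\le\kappa/4$.

Hence $\sqrt k\,V\le\kappa(1-\rho/4)$.

The two cases are separated by $\kappa\rho/(8\sqrt k)$. Choose $\epsilon$ with $\Lambda(\epsilon)=\Theta(k)$ so that the error in Lemma 2.4 is at most a quarter of this gap. Run the assumed algorithm on the padded instance, then restrict and rescale its output. The maximum has second moment at most $1$, so $O(k)$ samples estimate the value well enough to separate the cases with probability $2/3$. The total time is $f'(k)N^{o(k)}$. ∎

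### B.3 Row 4

*Proof of Lemma 2.5.* For independent standard normals $Z_1,\dots,Z_K$, define
$$G(\sigma)=\frac1K\sum_{l=1}^K\mathbb E\max\Big(0,\max_{i\in[K]\setminus\{l\}}\sigma_iZ_i\Big),\qquad G_K=\max_{\|\sigma\|_2\le1}G(\sigma).$$
The function $G$ is 1-Lipschitz, so $G_K$ is computable. Every set has more than $K$ members. Under an allocation with support size at most $K$, every set therefore contains a variable equal to zero.

(a) Place a maximizer of $G$ on $P$. The set $T$ removes one uniformly random member of $P$, so the value is $G_K$.

(b) Sort an optimal allocation $W$. Apply Lemma 2.3(c) and Theorem 1.6 with $p=1/2$, which is permitted for all $s\le K$. They give $\ell_{r-1}\le C\sigma_r$ and
$$v_K\le\ell_K^2\le Ce^{-c(K-r)}\sigma_r^2,\qquad\sigma_r^2\ge c\,v_{r-1}\ge c\,4^{-K}.\tag{6}$$

Let $W'$ keep only the first $K$ coordinates, and let $M'=\max_{i\in S}W'_i\ge0$. For $y>0$ and $i\le K$, put
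$$Q=\prod_{l\le K}\Pr[W_l\le y],\qquad x_i=\frac{\Pr[W_i>y]}{\Pr[W_i\le y]}\in[0,1].$$
Then
$$\Pr[M'\le y]=Q\,\mathbb E\prod_{i\in T\cap[K]}(1+x_i)=Q\Big(1+\frac1K\sum_{i\le K}x_i+D\Big),\tag{7}$$
where $D\ge0$ collects the terms of degree at least two. The same formula without $D$ gives the distribution function of the maximum that defines $G$. Integrating, we get
$$F(W')=G(\sigma_1,\dots,\sigma_K)-\int_0^\infty QD\,dy.$$

Some two indices $i,j\le r$ lie in $T$ together with probability at least $w$. For $y\in[4\sigma_r,5\sigma_r]$ we have $x_i,x_j\ge\Pr[Z>5]$, so $D\ge cw$. For these $y$, (7) and Lemma 2.3(a) give
$$QD\ge\frac{D}{2+D}\Pr[M'\le y]\ge cw\Pr[M\le4\sigma_r]\ge cwR\sigma_r.$$
By (3) and (6),
$$V\le F(W')+Rv_K\le G_K-R\sigma_r^2\big(cw-Ce^{-c(K-r)}\big).$$
The hypothesis on $K-r$ makes the last factor at least $cw/2$. Some variable lies in at least half the sets, so $R=V\ge1/(2\sqrt{2\pi})$. The second bound in (6) completes the proof. ∎

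We apply the lemma to the gadget with $d=2$, after duplicating labels so that $|\mathcal L|\ge8$. Bounded values of $k$ are handled by enumeration. Pairwise independence gives one more property.

**(iv)** Two points at the same vertex lie in $T$ together with probability at least $1/(2k)$. Two points at different vertices, whose labels violate an $\eta$ fraction of all edges, do so with probability $\eta/4$.

A $(1-\epsilon)$-approximation algorithm separates the two cases of Lemma 2.5 once $\epsilon$ is a small constant multiple of $w4^{-K}$. Indeed, $V\le1$, and the value of the output is
$$\frac1m\sum_j\int_{\mathbb R}\Big(\mathbf 1_{y>0}-\prod_{i\in S_j}\Pr[W_i\le y]\Big)dy.$$
Each product is monotone in $y$, and each integrand is at most $y^{-2}$ in absolute value. So Riemann sums compute the value within $\epsilon$ in deterministic time $\mathrm{poly}(N,1/\epsilon)$.

*Proof of Theorem 1.3.* We reduce from $g$-Clique, which is W[1]-hard [DF]. Form a label cover instance on the complete graph whose $k=\binom g2$ vertices are the pairs in $[g]$. A label maps the two indices of a pair to adjacent vertices of the input graph. Pairs that share an index must agree on it, and disjoint pairs have a trivial constraint. The value is $1$ exactly when a $g$-clique exists.

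Take $k$ disjoint copies of $\Omega$, and place $T$ in a uniformly random copy. Then $K=k^2$, $n=K|\mathcal L|$ and $|T|\le2n/K$. For large $k$, the sets $[n]\setminus T$ have size at least $\max(p,\frac12)\,n$.

If a clique exists, the union of the $k$ copies of $P$ satisfies Lemma 2.5(a). Otherwise take any $r=k(k-1)+1$ points. Some copy contains $k$ of them. Among these, either two share a vertex or two violate an edge. By (iv), Lemma 2.5(b) applies with $w=1/(2k^3)$, since $K-r=k-1\ge C\log(2/w)$ for large $k$.

The required $\epsilon$ depends only on $g$. An algorithm with running time $f(\epsilon)N^{O(1)}$ would therefore put Clique in FPT. ∎

*Proof of Theorem 1.4 for Row 4.* Use one copy of $\Omega$, so that $K=k$ and $|T|\le2n/k$. The instance is everywhere dense for large $k$. If the label cover value is $1$, Lemma 2.5(a) applies.

Suppose the value is below $\delta\le1/2$, and take $r=\lceil7k/8\rceil$ points at distinct vertices. By regularity, they label both ends of at least $3/4$ of the edges, so they violate more than $1/4$ of all edges. Some pair of them accounts for at least a $1/(2k^2)$ fraction of all edges.

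By (iv), which also covers points sharing a vertex, Lemma 2.5(b) applies with $w=1/(8k^2)$ for large $k$. So $\epsilon=2^{-\Theta(k)}$ separates the cases. Since $\Lambda(\epsilon)=\Theta(k)$, the total time is $f'(k)N^{o(k)}$. ∎
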